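# How Wide Must a Hypothesis Be to Learn Width-2 Branching Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the width of the hypotheses needed to PAC-learn read-once branching programs of width 2. On inputs of length $l$, the distribution-free algorithm of Ergün, Kumar and Rubinfeld outputs a program of width about $2l$. We show that this growth is essentially unavoidable, and we determine what can be achieved at every smaller width. We first observe that, for $2\le w\le l$, a width-$w$ hypothesis having correlation $\Omega(w/l)$ with the target can be found in polynomial time. We then prove that correlation above $w/l^{1-\epsilon}$ cannot be guaranteed for any $\epsilon>0$ unless $NP=RP$, even if the learner chooses both $w$ and the order of the variables. In particular, width $l^{1-\epsilon}$ does not suffice for learning width 2. Finally, we obtain the same hardness for 2-state automata over an alphabet of $l$ letters.

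## 1 Introduction

A read-once branching program of width 2 scans its input with one bit of memory. Ergün, Kumar and Rubinfeld [6] showed that such programs are efficiently learnable under every distribution, while width 3 is already as hard as DNF. Their hypothesis is much larger than the target. It opens a new pair of tracks wherever the target appears to reset its bit, so its width can reach about $2l$ on inputs of length $l$.

There are reasons to suspect that this growth is an accident of the algorithm. Width 2 suffices under the uniform distribution [6]. It suffices if the learner may ask membership queries [15], or if the hypothesis may read its variables repeatedly [2]. Moreover, at any single position, the prefixes that a sample forces into different states form a bipartite graph, and it is easy to color that graph with two states.

In this paper we ask how much accuracy each additional state buys an efficient learner. We measure accuracy by correlation, which is $1-2\cdot\text{error}$. Assuming $NP\ne RP$, the best correlation that a polynomial-time learner can guarantee with width $w$, for $2\le w\le l$, lies between
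$$\Omega(w/l)\qquad\text{and}\qquad w/l^{1-\epsilon}$$
for every $\epsilon>0$. The first bound (Theorem 3) is a small modification of the algorithm of [6]. The second (Theorem 13 and Corollary 14) is our main result.

Thus the width of the hypothesis in [6] is optimal up to a factor $l^{\epsilon}$. At the other end of the range, even when some width-2 program is correct on every example, it is hard to find one that is correct on a fraction $\frac12+l^{-1+\epsilon}$ of them.

## 2 Related Work

Proper learning of width 2 under arbitrary distributions is posed as an open question in [6]. Bshouty, Tamon and Wilson [2] answer it positively for strict width-2 programs, which may reread variables. Our result shows that the answer is negative for the read-once class defined in [6], unless $NP=RP$. Nakamura [15] gives query algorithms for width 2 when the variable order is unknown.

Pitt and Warmuth [16] show that the smallest DFA consistent with a sample cannot be approximated within any polynomial of the optimum unless $P=NP$. They also report Angluin's result that exact consistency is $NP$-hard for two states over an unbounded alphabet. Chalermsook, Laekhanukit and Nanongkai [3] obtain a gap of $n^{\epsilon}$ versus $n^{1-\epsilon}$ states for samples of size $n$. Hardness results for the smallest consistent ordered decision diagram appear in [9] and [18]. These approximation results do not restrict the target to width 2, and we know of no earlier superconstant gap for that case. For a different class, Khot and Saket [11] show that 2-term DNF is hard to learn with constant advantage using any constant number of terms.

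Our proof borrows several ideas. The linear encoding of label cover goes back to [1]. Gaps between rank one and large rank are studied in [12] and [8]. The behavior of the bias of a tensor under restriction is from [14]. Enforcing linear equations through the distribution of the examples is a form of folding, as in [7]. Claim 9 is a variant of the discrepancy bound for inner product [4].

Lemma 10 is motivated by the principle that a small-space algorithm which receives its input as a sum of many pieces behaves like a linear sketch ([13], [10]). We apply it to matrix-valued Fourier coefficients, as used in [17]. What we need beyond that principle is a bound on all starting states together that is nearly linear in the width.

## 3 Definitions

Arithmetic on bits is over $\mathbb F_2$, and logarithms are to base 2.

A *program* of length $l$ and width $w$ has state set $[w]$ and a start state. It reads each of $x_1,\dots,x_l$ once, in a fixed order. Each stage has two maps $[w]\to[w]$, one for each value of the variable read. The output is a Boolean function of the final state.

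Let $\mathcal W_w$ be the class of width-$w$ programs that use the order $x_1,\dots,x_l$. Let $\mathcal O_w\supseteq\mathcal W_w$ be the class in which any order is allowed. Then
$$|\mathcal O_w|\le l!\cdot w^{2lw+1}\cdot 2^w. \tag{1}$$
Following [6], stage $i$ of a program in $\mathcal W_2$ is *$(i,b)$-merging* if its map for the value $b$ is constant. Otherwise that map either keeps or flips the state.

For a distribution $D$ on labeled examples $(x,y)$, put
$$\operatorname{corr}(h,D)=\mathbb E\,(-1)^{h(x)+y}.$$
A sample is a multiset of labeled examples, and we identify it with the uniform distribution on it.

### 3.1 Label Cover

A label cover instance is a bipartite graph with an alphabet $\Sigma$ and a constraint $\rho\subseteq\Sigma\times\Sigma$ on each edge. For each $\beta$ there is at most one $\alpha$ with $(\alpha,\beta)\in\rho$. The *value* is the largest (possibly weighted) fraction of constraints satisfied by a labeling of the vertices. The only hardness result we use is the following.

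**Fact** (Dinur and Steurer [5, Corollary 1.4]) *Given a label cover instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to decide whether its value is 1 or at most $1/\log^2 n$.*

We call these *yes-instances* and *no-instances*.

## 4 Learning with a Given Width

In this section we adapt the algorithm of [6] to a prescribed width $w\ge2$. The first phase is theirs. The second keeps only as many tracks as the width allows.

### 4.1 The Algorithm

The input is a sample $S$ consistent with a program in $\mathcal W_2$.

The first phase runs through $i=l,\dots,1$ and $b=0,1$, and considers the remaining examples with $x_i=b$. If there are any, and an affine function of $x_{i+1},\dots,x_l$ fits their labels, it records them as *group* $(i,b)$ with that function and removes them. Any examples left at the end form the *initial group*, to which it fits an affine function of all the variables.

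The second phase selects the $\lfloor w/2\rfloor$ largest groups, or all groups if there are fewer. Each selected group receives its own pair of states, which accumulates the linear part of the group's function. Its *entry state* is the state of that pair given by the constant term. Every other group receives an entry state in the first pair, chosen below.

The program starts in the entry state of the initial group, or anywhere if that group is empty. On reading $x_i=b$ for a recorded group $(i,b)$, it jumps to the entry state of that group. Otherwise it stays in its current pair and updates the parity.

### 4.2 Correctness of the Algorithm

**Claim 1** *The initial group can be fitted, and there are at most $l+1$ groups.*

**Proof:** For each stage $j$ of the target, choose $a_j,c_j$ so that each of its non-merging transitions adds $a_jx_j+c_j$ to the state. We show by downward induction that, after $i$ is processed, no remaining example uses a merging transition at a stage $j\ge i$.

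Suppose stage $i$ is $(i,b)$-merging. The remaining examples with $x_i=b$ leave it in a common state and meet no later merge. Their labels are therefore affine in $x_{i+1},\dots,x_l$, and they are removed. This proves the induction step. The examples left at the end meet no merge at all, so their labels are affine too.

If some stage records two groups, no examples remain after it. Hence there are at most $l+1$ groups. □

**Claim 2** *The entry states can be chosen in polynomial time so that the resulting $h\in\mathcal W_w$ has $\operatorname{corr}(h,S)\ge\min\{1,\lfloor w/2\rfloor/(l+1)\}$.*

**Proof:** An example in group $(i,b)$ makes its last jump at stage $i$, since otherwise it would have been removed earlier. An example in the initial group never jumps. Thus $h$ is correct on the selected groups.

For any other group, switching its entry state complements the output on that group and affects no other example. We take the choice that is correct on at least half of the group. The correlation is then at least the fraction of $S$ lying in selected groups. □

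By (1) and Hoeffding's inequality, a polynomial-size sample estimates all correlations at once. This gives:

**Theorem 3** *Under any distribution on examples of a target in $\mathcal W_2$, one can find, with probability $1-\delta$ and in time $\operatorname{poly}(l,w,1/\gamma,\log(1/\delta))$, a hypothesis in $\mathcal W_w$ with correlation at least $\min\{1,\lfloor w/2\rfloor/(l+1)\}-\gamma$.*

## 5 Hardness of Learning with Smaller Width

In this section we show that Theorem 3 is nearly optimal. Our examples consist of $M$ blocks, only one of which is active, followed by a suffix. The active block supports $K$ different width-2 functions. The label can be written in many ways as a sum of some of these functions and a parity of the suffix.

A narrow program faces two limits. It cannot add up many functions of the block, and it cannot carry many more than $w$ of the relevant parities across the suffix. We arrange that, for a no-instance, each parity gives a short sum on only a few blocks. The program can then succeed on little more than $w$ of the $M$ blocks.

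Fix $0<\epsilon<1$ and a label cover instance of sufficiently large size $n$. Set
$$M=n^{\lceil 7/\epsilon\rceil},\qquad B=n^6,\qquad t=\lceil12\log M\rceil+8,\qquad k=\lceil2\sqrt t\,\rceil,\qquad K=2^{3k},\qquad r=KM.$$
Since $k=O(\sqrt{\log n})$, we have $K=n^{o(1)}$ and $3k^3\le\log^2n$.

### 5.1 An Affine Space with Few Sparse Blocks

Let $N\le n^2$ be the number of pairs $(u,\alpha)$ of a vertex and a label. We consider tensors $X\in\mathbb F_2^{N\times N\times N}$ indexed by such pairs, and also view them as trilinear forms. Write $X[u,\alpha]$ for the diagonal entry at $(u,\alpha)$. Let $\mathcal A$ be the set of solutions of the following linear equations.

- For every vertex $u$, the entry at $((u,\alpha),(u,\beta),(u,\gamma))$ is 0 unless $\alpha=\beta=\gamma$.
- For every vertex $u$, $\sum_\alpha X[u,\alpha]=1$.
- For every edge $(u,u')$ with constraint $\rho$ and every $\alpha$, $X[u,\alpha]=\sum_{\beta:(\alpha,\beta)\in\rho}X[u',\beta]$.

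If $a$ is the indicator vector of a satisfying labeling, then $a\otimes a\otimes a\in\mathcal A$.

For $k\times N$ matrices $U^1,U^2,U^3$, the *compression* of $X$ is the $k\times k\times k$ tensor with entries $X(U^1_i,U^2_j,U^3_m)$, where subscripts select rows. Let $Z_1,\dots,Z_K$ list the tensors $a^1\otimes a^2\otimes a^3$ with $a^1,a^2,a^3\in\mathbb F_2^k$, repetitions included.

**Claim 4** *For a no-instance and any $X\in\mathcal A$, the compression $Y$ of $X$ by independent uniform matrices is a sum of at most $t$ of the $Z_i$ with probability at most $1/(4M)$.*

**Proof:** Let $\mathcal L(u)=\{\alpha:X[u,\alpha]=1\}$. These lists are nonempty. On each edge $(u,u')$, every label in $\mathcal L(u)$ is compatible with some label in $\mathcal L(u')$. Choosing labels at random from the lists therefore satisfies each edge with probability at least $1/\max_u|\mathcal L(u)|$. Hence some vertex $u$ has $|\mathcal L(u)|\ge\log^2n\ge3k^3$.

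Fix a nonzero $\theta\in\mathbb F_2^{k\times k\times k}$, say with $\theta_{ijm}=1$. The form $\theta\cdot Y$ is trilinear in $U^1,U^2,U^3$. Its *bias* $\mathbb E(-1)^{\theta\cdot Y}$ equals the probability, over any two of the arguments, that it vanishes identically in the third. So the bias is nonnegative, and it does not decrease when an argument is restricted to a subspace.

Restrict $U^1,U^2,U^3$ to be supported on rows $i,j,m$ respectively, and on the columns $\{u\}\times\mathcal L(u)$. The form becomes a sum of $|\mathcal L(u)|$ cubic monomials on disjoint variables. Each has bias $3/4$, so
$$0\le\mathbb E(-1)^{\theta\cdot Y}\le(3/4)^{3k^3}\le2^{-k^3}.$$
By Fourier inversion, $Y$ takes each value with probability at most $2^{1-k^3}$.

The zero tensor is among the $Z_i$, so there are at most $K^t\le2^{3k^3/4}$ sums of at most $t$ of them. The required probability is at most $2^{1-k^3/4}\le2^{1-t}\le1/(4M)$. □

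Write $\lambda\in\mathbb F_2^r$ as $(\lambda_1,\dots,\lambda_M)$ with blocks $\lambda_C\in\mathbb F_2^K$. Call a block *sparse* if its Hamming weight is at most $t$.

**Lemma 5** *In randomized polynomial time one can construct a possibly empty affine space $\Lambda\subseteq\mathbb F_2^r$ with the following properties.*

1. *For a yes-instance, some $\lambda^*\in\Lambda$ has weight exactly 1 in every block.*
2. *For a no-instance, with probability at least $1-2^{-B}$, every $\lambda\in\Lambda$ has fewer than $B$ sparse blocks.*

**Proof:** Choose independent uniform matrices for each $C\in[M]$, and let $X^C$ be the resulting compression of $X$. Define
$$\Lambda=\Big\{\lambda:\ \text{for some }X\in\mathcal A,\ \ \sum_{i=1}^K\lambda_{C,i}Z_i=X^C\ \text{ for all }C\Big\}.$$
The conditions are linear in $(X,\lambda)$, so Gaussian elimination computes $\Lambda$. Every compression of $a\otimes a\otimes a$ is one of the $Z_i$, which proves the first part.

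For the second, fix $X\in\mathcal A$. By Claim 4 and independence, the probability that at least $B$ of its compressions are sums of at most $t$ of the $Z_i$ is at most $\binom MB(4M)^{-B}\le4^{-B}$. There are at most $2^{N^3}\le2^B$ choices of $X$. □

### 5.2 The Reduction

The hypothesis may choose its own variable order, so we need linear maps that remain nearly surjective on every large set of variables. Call a binary matrix with $L$ columns *$Q$-spread* if it has full row rank and, for every set of at least $L/Q$ columns, at most $2Q$ vectors are orthogonal to all columns in the set.

**Claim 6** *For all positive integers $m,Q$, a uniform matrix with $m$ rows and $8Q^2(m+4)$ columns is $Q$-spread with probability at least $1-e^{-4}$.*

**Proof:** Let $\mu(\lambda)$ be the average of $(-1)^{\lambda\cdot g}$ over the columns $g$. By Hoeffding's inequality, $\mu(\lambda)\le1/(2Q)$ for all $\lambda\ne0$, except with probability $2^me^{-(m+4)}\le e^{-4}$. In that case the rows are independent. Also, the fraction of columns orthogonal to a subspace $V$ is
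$$\mathbb E_{\lambda\in V}\,\mu(\lambda)\le\frac1{|V|}+\frac1{2Q}.$$
If this fraction is at least $1/Q$, then $|V|\le2Q$. □

Choose a uniform matrix $\Gamma$ with $K$ rows and $32(K+4)$ columns. An *input block* is a string $\xi=(v,b)$ with $v\in\mathbb F_2^{32(K+4)}$ and $b\in\mathbb F_2^K$. Its length is $P=33K+128$. Define
$$f_i(\xi)=(1+b_i)(\Gamma v)_i\qquad(1\le i\le K).$$
Let $f^C(\xi)\in\mathbb F_2^r$ have $(f_1(\xi),\dots,f_K(\xi))$ in block $C$ and zeros elsewhere.

Next set
$$J=\lceil\log 4M\rceil,\qquad R=J^2+2,\qquad Q=(P+1)R,\qquad L=8Q^2(r+4),$$
and choose a uniform $r\times L$ matrix $G$. An input consists of $M$ input blocks followed by a suffix $z\in\mathbb F_2^L$. Since $P,J,Q=n^{o(1)}$, its length is
$$l=MP+L=M\cdot n^{o(1)}. \tag{2}$$

Until Section 5.5 we assume that $\Gamma$ is 2-spread, that $G$ is $Q$-spread, and that $\Lambda$ is nonempty. Write $\Lambda=\lambda^0+\Lambda_0$ with $\Lambda_0$ a linear space. The distribution $D$ is sampled as follows.

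1. Choose $C\in[M]$ and $\xi\in\mathbb F_2^P$ uniformly. Put $\xi$ in input block $C$ and zeros in the other input blocks.
2. Choose $d\in\Lambda_0^\perp$ uniformly.
3. Choose $z$ uniformly subject to $Gz=f^C(\xi)+d$.
4. Give the example the label $y=\lambda^0\cdot d$.

This takes polynomial time. For every $\lambda\in\Lambda$ we have $\lambda\cdot d=\lambda^0\cdot d$, and so
$$y=\lambda\cdot f^C(\xi)+\lambda\cdot Gz. \tag{3}$$

**Claim 7** *For a yes-instance, some program in $\mathcal W_2$ is correct on the whole support of $D$. All its transitions on the value 0 keep the state.*

**Proof:** Let $i(C)$ be the position of the 1 in $\lambda^*_C$. The program starts in state 0 and outputs its final state. In input block $C$, it flips the state on $v_j=1$ whenever $\Gamma_{i(C),j}=1$, and it resets the state to 0 on $b_{i(C)}=1$. In the suffix, it flips the state on $z_j=1$ whenever $(G^{\mathsf T}\lambda^*)_j=1$. All other transitions keep the state.

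Zero blocks have no effect, so the output is $f_{i(C)}(\xi)+\lambda^*\cdot Gz$. This equals $y$ by (3). □

For a hypothesis $h$, let $h_C(\xi,z)$ be its value when input block $C$ holds $\xi$ and the others are zero. With $\xi$ and $z$ independent and uniform, put
$$T(C,\lambda)=\mathbb E_{\xi,z}\,(-1)^{h_C(\xi,z)+\lambda\cdot f^C(\xi)+\lambda\cdot Gz}.$$

**Claim 8** $\displaystyle\operatorname{corr}(h,D)=\frac1M\sum_{C=1}^M\sum_{\lambda\in\Lambda}T(C,\lambda).$

**Proof:** Fix $C$. Since $G$ has full row rank, $d=f^C(\xi)+Gz$ is uniform and independent of $\xi$. The event $d\in\Lambda_0^\perp$ has probability $1/|\Lambda_0|$, and conditioning on it gives the distribution $D$ conditioned on $C$. The claim follows from
$$\sum_{\lambda\in\Lambda}(-1)^{\lambda\cdot d}=|\Lambda_0|\cdot\mathbf 1[d\in\Lambda_0^\perp]\cdot(-1)^{\lambda^0\cdot d}.\qquad\square$$

### 5.3 Two Limits on Narrow Programs

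We first show that a narrow program cannot add up many of the $f_i$.

**Claim 9** *Let $\varphi(\xi)$ be computed by a width-$w$ program in any order, with outputs allowed in $[-1,1]$. For every $I\subseteq[K]$,*
$$\Big|\mathbb E_\xi\,\varphi(\xi)(-1)^{\sum_{i\in I}f_i(\xi)}\Big|\le2w\,2^{-|I|/4}.$$

**Proof:** Cut the order so that half of the variables of $v$ lie on each side. Summing over the state at the cut writes $\varphi$ as a sum of $w$ products. Each product has one factor for each side, and both factors are bounded by 1 in absolute value.

One side contains the variables $b_i$ for a set $I'\subseteq I$ with $|I'|\ge|I|/2$. Let $v'$ be the half of $v$ on the other side, and let $\Gamma'$ consist of the corresponding columns of $\Gamma$. Define $e\in\mathbb F_2^K$ by $e_i=1+b_i$ for $i\in I'$ and $e_i=0$ otherwise.

Fix all variables except $v'$ and the $b_i$ with $i\in I'$. Then $\sum_{i\in I}f_i$ equals $e\cdot\Gamma'v'$, plus a function of $e$, plus a function of $v'$. Each of the $w$ products therefore contributes
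$$\mathbb E\,\psi_1(e)\psi_2(v')(-1)^{e\cdot\Gamma'v'}$$
for some $|\psi_1|,|\psi_2|\le1$. In terms of the Fourier coefficients of $\psi_2$, the absolute value of this is at most $\mathbb E_e|\widehat{\psi_2}(\Gamma'^{\mathsf T}e)|$.

Since $\Gamma$ is 2-spread, the map $e\mapsto\Gamma'^{\mathsf T}e$ is at most 4-to-1. Cauchy–Schwarz and Parseval bound the contribution by $(4\cdot2^{-|I'|})^{1/2}\le2\cdot2^{-|I|/4}$. □

The next lemma limits the number of parities that a program can carry through a long computation. Its almost linear dependence on $w$ is what makes our result tight. For a matrix $A$, write $\|A\|=\max_\sigma\sum_\tau|A_{\sigma\tau}|$.

**Lemma 10** *Let $2^J\ge4w$ and $R=J^2+2$. Let $\pi_1,\dots,\pi_R$ be row-stochastic $w\times w$ matrices. For $\lambda$ in a finite set, let $A_1(\lambda),\dots,A_R(\lambda)$ be real $w\times w$ matrices such that, for all $j,\sigma,\tau$,*
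$$|A_j(\lambda)_{\sigma\tau}|\le(\pi_j)_{\sigma\tau},\qquad\sum_\lambda A_j(\lambda)_{\sigma\tau}^2\le\kappa\,(\pi_j)_{\sigma\tau}.$$
*Then*
$$\sum_\lambda\|A_1(\lambda)\cdots A_R(\lambda)\|\le5\kappa J^2w.$$

**Proof:** Replacing entries by their absolute values, we may assume they are nonnegative. For each $\lambda$, let $p_0(\lambda)$ be the unit row vector that selects a row attaining the norm of the product. Put $p_j(\lambda)=p_{j-1}(\lambda)A_j(\lambda)$.

The *mass* of a vector is the sum of its entries. Multiplication by $A_j(\lambda)$ does not increase the mass of a nonnegative vector, so each $p_j(\lambda)$ has mass at most 1. Let $m_j$ be the total mass of the $p_j(\lambda)$ over all $\lambda$. We must bound $m_R$.

Summing over all starting states and applying Cauchy–Schwarz in $\lambda$ gives
$$m_2\le\kappa\sum_{\sigma,\tau,\tau'}\sqrt{(\pi_1)_{\sigma\tau}(\pi_2)_{\tau\tau'}}\le\kappa w^2. \tag{4}$$
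We now show that, whenever $j+J\le R$,
$$m_{j+J}\le m_j/2+2\kappa J^2w. \tag{5}$$

For $1\le i\le J$, call the entry $(\sigma,\tau)$ *heavy* at step $j+i$ if $(\pi_{j+i})_{\sigma\tau}>2^{-i}$, and *light* otherwise. Let $q_0(\lambda)=p_j(\lambda)$. Obtain $q_i(\lambda)$ from $q_{i-1}(\lambda)$ by multiplying by $A_{j+i}(\lambda)$ with its heavy entries set to zero. These vectors have mass at most 1, so every entry of $q_i(\lambda)$ is at most $2^{-i}$. Consequently
$$\sum_{\lambda,\sigma}q_{i-1}(\lambda)_\sigma^2\le2^{1-i}m_j.$$

In any row, the square roots of the heavy entries of $\pi_{j+i}$ sum to at most $2^{i/2}$. Two applications of Cauchy–Schwarz now bound the mass that first uses a heavy entry at step $j+i$:
$$
\begin{aligned}
\sum_{(\sigma,\tau)\text{ heavy}}\ \sum_\lambda q_{i-1}(\lambda)_\sigma A_{j+i}(\lambda)_{\sigma\tau}
&\le\sqrt{\kappa2^i}\,\sum_\sigma\Big(\sum_\lambda q_{i-1}(\lambda)_\sigma^2\Big)^{1/2}\\
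&\le\sqrt{\kappa2^i}\,\sqrt{w\,2^{1-i}m_j}\;=\;\sqrt{2\kappa wm_j}.
\end{aligned}
$$
Later steps do not increase this mass.

At step $j+J$, the light entries of a row sum to at most $w2^{-J}\le1/4$. So the mass that uses only light entries is at most $m_j/4$. Altogether,
$$m_{j+J}\le J\sqrt{2\kappa wm_j}+m_j/4.$$
The first term is at most $m_j/4+2\kappa J^2w$, which proves (5).

Starting from (4) and applying (5) $J$ times, we get $m_R\le2^{-J}\kappa w^2+4\kappa J^2w\le5\kappa J^2w$. □

### 5.4 Correctness of the Reduction

Fix $h\in\mathcal O_w$ with $w\le M$. Divide its variable order into $Q$ intervals, each containing exactly $L/Q$ variables of $z$. Let $z^j$ denote those in interval $j$, and let $G_j$ consist of the corresponding columns of $G$. Set the other variables of the interval to zero, and define, for $\lambda\in\mathbb F_2^r$,
$$A_j(\lambda)_{\sigma\tau}=\mathbb E_{z^j}\Big[\mathbf 1[\text{interval $j$ takes $\sigma$ to $\tau$}]\,(-1)^{\lambda\cdot G_jz^j}\Big].$$

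The matrix $\pi_j=A_j(0)$ is row-stochastic and bounds the entries of $A_j(\lambda)$ in absolute value. The entry $A_j(\lambda)_{\sigma\tau}$ is the Fourier coefficient at $G_j^{\mathsf T}\lambda$ of an indicator function with mean $(\pi_j)_{\sigma\tau}$. Since $G$ is $Q$-spread, each frequency arises from at most $2Q$ values of $\lambda$. By Parseval, the hypotheses of Lemma 10 hold with $\kappa=2Q$.

Group the intervals into $P+1$ *stretches* of $R$ consecutive intervals. Let $A^s(\lambda)$ be the product of the matrices in stretch $s$. By Lemma 10,
$$\sum_\lambda\|A^s(\lambda)\|\le10QJ^2w\qquad\text{for every }s. \tag{6}$$
An input block has only $P$ variables. So for each $C$ we can choose a stretch $s(C)$ that contains no variable of input block $C$.

**Claim 11** *For all $C$ and $\lambda$, $|T(C,\lambda)|\le\|A^{s(C)}(\lambda)\|$. If $\lambda_C$ is not sparse, then $|T(C,\lambda)|\le\|A^{s(C)}(\lambda)\|/M$.*

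**Proof:** Write $A=A^{s(C)}(\lambda)$. It suffices to prove both bounds after fixing the variables of $z$ outside the stretch. Let $\sigma(\xi)$ be the state in which $h_C$ enters the stretch. Let $g_\tau(\xi)$ be its output if it leaves the stretch in state $\tau$.

Inside the stretch, all variables other than those of $z$ are zero. Averaging over the variables of $z$ in the stretch therefore gives, up to sign,
$$\mathbb E_\xi\Big[(-1)^{\lambda\cdot f^C(\xi)}\sum_\tau A_{\sigma(\xi),\tau}(-1)^{g_\tau(\xi)}\Big].$$
This is at most $\|A\|$ in absolute value, which proves the first bound.

For the second, rewrite the expression as
$$\sum_{\sigma,\tau}A_{\sigma\tau}\;\mathbb E_\xi\big[\varphi_{\sigma\tau}(\xi)(-1)^{\lambda\cdot f^C(\xi)}\big],\qquad\varphi_{\sigma\tau}(\xi)=\mathbf 1[\sigma(\xi)=\sigma]\,(-1)^{g_\tau(\xi)}.$$
The function $\varphi_{\sigma\tau}$ has a program of width $w+1\le2w$. It simulates $h_C$ up to the stretch, continues from $\tau$ if the state is $\sigma$, and otherwise enters an absorbing state with output 0.

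Apply Claim 9 with $I$ the support of $\lambda_C$. Each expectation is at most $4w2^{-t/4}$ in absolute value. Since $\sum_{\sigma,\tau}|A_{\sigma\tau}|\le w\|A\|$, the total is at most $4w^22^{-t/4}\|A\|$. By the choice of $t$, this is at most $\|A\|/M$. □

**Lemma 12** *Suppose that every $\lambda\in\Lambda$ has fewer than $B$ sparse blocks. Then, for all $w\le M$ and $h\in\mathcal O_w$,*
$$|\operatorname{corr}(h,D)|\le\frac{w}{2\,l^{1-\epsilon}}.$$

**Proof:** Fix $\lambda\in\Lambda$. It has at most $B-1$ sparse blocks and at most $M$ others, so Claim 11 gives
$$\sum_C|T(C,\lambda)|\le B\sum_s\|A^s(\lambda)\|.$$
By Claim 8, (6) and (2),
$$|\operatorname{corr}(h,D)|\le\frac BM\,(P+1)\cdot10QJ^2w=\frac wl\cdot n^{6+o(1)}.$$
Finally, $l^\epsilon\ge M^\epsilon\ge n^7$. □

### 5.5 Required Sample Size

It remains to replace $D$ by a sample of polynomial size.

**Theorem 13** *For every $0<\epsilon<1$ there is a randomized polynomial-time reduction from SAT to samples $S$ of labeled $l$-bit strings with the following properties.*

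1. *If the formula is satisfiable, then $S$ is consistent with a program in $\mathcal W_2$.*
2. *Otherwise, with probability at least $9/10$, we have $\operatorname{corr}(h,S)\le w/l^{1-\epsilon}$ for all $w$ and all $h\in\mathcal O_w$ simultaneously.*

**Proof:** Reduce to label cover and construct $\Lambda$, $\Gamma$ and $G$. If $\Lambda$ is empty, we have a no-instance, and we output one string with both labels. Otherwise, if $G$ does not have full row rank, we output one string with label 0. In the remaining case, $S$ consists of $l^5$ independent examples from $D$. The first part follows from Claim 7, whose proof does not use spreadness.

Now take a no-instance. By Lemma 5 and Claim 6, except with probability $2^{-B}+2e^{-4}$, either $\Lambda$ is empty or Lemma 12 applies. In the first case all correlations are zero. In the second, (1) gives $|\mathcal O_M|\le2^{O(l^2\log l)}$. By Hoeffding's inequality, except with probability $2|\mathcal O_M|e^{-l^3/2}=o(1)$, every $h\in\mathcal O_M$ satisfies
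$$|\operatorname{corr}(h,S)-\operatorname{corr}(h,D)|\le1/l.$$
Together with Lemma 12, this proves the bound for $w\le M$. For $w>M$ it is trivial, since $M\ge l^{1-\epsilon}$ by (2). The total failure probability is below $1/10$ for large $n$. □

**Corollary 14** *Let $0<\epsilon<1$ and assume $NP\ne RP$. No polynomial-time algorithm can, for every target in $\mathcal W_2$ and every distribution, use random examples to find with probability $2/3$ a width $w$ and a hypothesis in $\mathcal O_w$ whose correlation exceeds $w/l^{1-\epsilon}$. In particular, $\mathcal W_2$ is not efficiently PAC-learnable by programs of width $l^{1-\epsilon}$, and it is not efficiently properly learnable.*

**Proof:** Decreasing $\epsilon$ if necessary, we may assume it is rational. Run the algorithm, within its time bound, on the uniform distribution over $S$. Accept if its output has correlation above $w/l^{1-\epsilon}$ on $S$. Satisfiable formulas are accepted with probability at least $2/3$, and others with probability at most $1/10$. Hence $NP\subseteq BPP$, which implies $NP=RP$.

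For the last statement, a hypothesis of width $w\le l^{1-\epsilon}$ and error at most $1/4$ has correlation at least $1/2$. For large $l$ this exceeds $w/l^{1-\epsilon/2}$, so the first statement applies with $\epsilon/2$. □

### 5.6 Two-State Automata over Larger Alphabets

Encode $x\in\{0,1\}^l$ as the word over the alphabet $[l]$ that lists the positions of its 1's in increasing order. The program of Claim 7 ignores 0's, so it becomes a DFA with two states. Conversely, a DFA with $w$ states gives a program in $\mathcal W_w$ which applies letter $i$ when $x_i=1$ and otherwise keeps its state. Theorem 13 therefore yields:

**Corollary 15** *For every $0<\epsilon<1$, it is NP-hard under randomized reductions to distinguish the following two cases for a sample of words over an $l$-letter alphabet.*

1. *Some 2-state DFA is consistent with the sample.*
2. *For every $w$, every $w$-state DFA is correct on at most a fraction $\frac12+\frac{w}{2l^{1-\epsilon}}$ of the sample.*

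### 5.7 Open Questions

Our two bounds differ by a factor $l^{\epsilon}$. Can width-2 programs be learned with hypotheses of width $l/\log^c l$ for every constant $c$? Unrestricted rereading brings the width down to 2 [2]. How much width is saved by reading each variable twice, or by choosing the next variable adaptively? Finally, can the reduction of Theorem 13 be made deterministic?
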